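\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{On sensitivity to initial capital under endogenous regime switching: synchronization and chaos in a diffusion-perturbed Chapter 11 model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Chapter 11 model of Wang, Yu and Zhou, an insurer's surplus follows one spectrally negative L\'evy process until it falls to zero, and a second one until it is restored to a safety barrier. We ask whether the surplus path forgets the initial capital when the noise is held fixed. We assume that the two regimes have Brownian components with volatilities $\sigma$ and $\wt\sigma$, not perfectly correlated, and jump activity index below $2$. Dividends are paid at a constant rate above a threshold, and the drifts make the time between filings integrable. Two copies of the surplus then synchronize exponentially fast, synchronize in probability but not almost surely, or fail to synchronize, according as an explicit Lyapunov exponent is negative, zero or positive. The exponent is the frequency of filings caused by claims times $\log(\sigma/\wt\sigma)$, less a multiple of the long-run dividend rate, and it is expressed through scale functions. In particular, when the solvent regime has claims, a regulator who cuts the volatility far enough makes the surplus chaotic.
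\end{abstract}

\noindent\textbf{AMS}: 60G51, 37H15, 60J25, 91G05

\section{Introduction}

Spectrally negative L\'evy processes are a standard model for the surplus of an insurer; see \cite{Kyp}. In this model the initial capital has a simple effect on the path. Two companies that collect the same premiums and pay the same claims keep their initial distance forever. This remains true under exogenous regime switching. If dividends are paid at a constant rate above a threshold, as in \cite{KL}, the distance can only decrease. An error in the valuation of today's capital is therefore never amplified.

Models of reorganization are different. Following the treatment of Chapters 7 and 11 of the U.S. bankruptcy code by \cite{BCS}, \cite{LLTZ} let a diffusion surplus change its dynamics while the company is under the regulator's control. \cite{WYZ} study a L\'evy version. The surplus follows a process $X$ until it falls to zero and the company files. It then follows a process $\wt X$ until it reaches a safety barrier $c>0$ and the company is discharged. They give conditions under which a barrier dividend strategy is optimal. These works concern the law of a single surplus path. But the switching dates depend on the initial capital. Two companies exposed to the same pair $(X,\wt X)$ switch at different times, and between those times they feel different noise.

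We ask whether the two companies eventually follow the same path and file on the same dates. To our knowledge this question has not been considered. We answer it under Assumption \ref{ass}, which requires a non-degenerate Gaussian part of $(X,\wt X)$, a mild condition on small jumps, and drifts that make the cycles between discharges integrable. Dividends are paid at a rate $\delta\geq0$ above a level $d\geq c$. The answer is decided by the sign of
\begin{equation}\label{chi0}
\chi=\frac{p\,\log(\sigma/\wt\sigma)-\varphi D}{\mu}.
\end{equation}
Here $\sigma$ and $\wt\sigma$ are the two volatilities, $p$ is the probability that a filing is caused by a claim, $D$ is the mean dividend per cycle, $\mu$ is the mean cycle length, and $\varphi$ is the positive root of $\psi(\varphi)=\delta\varphi$ for the Laplace exponent $\psi$ of $X$. If $\chi<0$, the distance decays at the exact exponential rate $\chi$. If $\chi=0$, it tends to zero in probability but is almost surely unbounded. If $\chi>0$, it converges in law to a positive random variable, the same however small the initial difference; this is what we call chaos (Theorem \ref{main}). As a consequence, the probability that the two companies go bankrupt on the same date under a common clock tends to one for long grace periods if and only if $\chi\leq0$ (Corollary \ref{cor}).

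A trichotomy of this kind is known for stochastic flows of diffeomorphisms, by \cite{BS} and \cite{Bax}, and for classes of random interval and circle maps, by \cite{HK} and \cite{GHL}. General criteria for synchronization are given by \cite{FGS}. We take from this literature the idea of studying the logarithm of the distance. There the exponent is the growth rate of a derivative, and even then its sign need not decide synchronization without further regularity; see \cite{SV}. For equations with additive Brownian noise and discontinuous drift, \cite{AP} express the derivative through local time, and \cite{APR} prove exponential synchronization. The local time mechanism is behind the term $\varphi D$ in \eqref{chi0}.

The first term in \eqref{chi0} is the new one, and it does not come from a derivative. A switch made by the two companies in turn multiplies a small distance by a Cauchy factor which exists only as a limit in law. Its logarithmic mean is $\log(\sigma/\wt\sigma)$ at a discharge and $-\log(\sigma/\wt\sigma)$ at a filing reached continuously, so these two effects cancel. A claim, however, sends both companies into Chapter 11 at the same instant and leaves the effect of the discharge uncancelled.

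Section \ref{s2} sets up the problem and computes the change of the distance over one switch. Section \ref{s3} proves the trichotomy. Section \ref{s4} gives an example and its financial interpretation.

\section{Two Surplus Paths under Chapter 11 Bankruptcy}\label{s2}

\subsection{Problem formulation}

Let $(X,\wt X)$ be a two-dimensional L\'evy process started at the origin, with no positive jumps in either coordinate, and let $(\mathcal F_t)_{t\geq0}$ be its usual filtration. Write
\[
X=\sigma B+J,\qquad \wt X=\wt\sigma\wt B+\wt J .
\]
Here $B$ and $\wt B$ are standard Brownian motions with correlation $r$. The pair $(J,\wt J)$ is independent of them and contains the drifts and jumps. Common jumps are allowed. Let $\upsilon,\wt\upsilon$ be the L\'evy measures of the claim sizes on $(0,\infty)$, and $\psi,\wt\psi$ the Laplace exponents. Fix $d\geq c>0$ and $\delta\geq0$. The following is assumed throughout.

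\begin{assumption}\label{ass}
\begin{itemize}
\item[(i)] $\sigma,\wt\sigma>0$, $|r|<1$, and $\int_0^1z^\beta(\upsilon+\wt\upsilon)(\dd z)<\infty$ for some $\beta\in(1,2)$.
\item[(ii)] $-\infty<\E X(1)<\delta$ and $\E\wt X(1)>0$.
\end{itemize}
\end{assumption}

\begin{definition}[The surplus process]\label{def}
The process $(U,I)$ takes values in $((0,\infty)\times\{0\})\cup((-\infty,c)\times\{1\})$. In the solvent regime $I=0$,
\begin{equation}\label{refr}
\dd U(t)=\dd X(t)-\delta\one_{\{U(t)>d\}}\dd t,
\end{equation}
and $I$ switches to $1$ as soon as $U\leq0$ (a \emph{filing}). In the insolvent regime $I=1$, $\dd U(t)=\dd\wt X(t)$, and $I$ switches to $0$ as soon as $U=c$ (a \emph{discharge}).
\end{definition}

Equation \eqref{refr} has a unique strong solution by Theorem 1 of \cite{KL}. As $\sigma>0$, reaching zero and passing below it are almost surely simultaneous. Thus $(U,I)$ is the process of Definition 2.1 in \cite{WYZ} under a threshold dividend strategy. It is defined for all times. The bankruptcy time at which it is stopped is considered in Corollary \ref{cor}.

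Let $(U,I)$ and $(U',I')$ be two copies, driven by the same $(X,\wt X)$ and started from distinct states. Their unordered pair $\Xi$ is a strong Markov process. We study the \emph{gap}
\[
\Delta(t):=|U(t)-U'(t)|.
\]
A \emph{split} is a maximal time interval on which $I\neq I'$. During a split we identify $\Xi$ with a point $(x,y)$ of the quadrant $O:=(0,\infty)\times(-\infty,c)$, where $x$ is the solvent surplus and $y$ the insolvent one.

The letters $C$ and $\gamma$ denote positive constants that do not depend on the initial states. From line to line $C$ may increase and $\gamma$ may decrease. We put $\rho:=\sigma/\wt\sigma$.

\subsection{Preliminaries on spectrally negative L\'evy processes}

Let $W$ be the scale function of $X$. It has Laplace transform $1/\psi$ and vanishes on $(-\infty,0]$. Since $\sigma>0$, we have $W\in C^2(0,\infty)$ and $W'(0+)=2/\sigma^2$. Let $\varphi$ be the positive root of $\psi(\varphi)=\delta\varphi$, and set
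\[
Z(x):=\e^{\varphi x}\Big(1-\delta\varphi\int_0^x\e^{-\varphi w}W(w)\dd w\Big),\qquad x\in\mathbb R .
\]
Then $Z'=\varphi Z-\delta\varphi W$. Let $V$ solve \eqref{refr} for all times with $V(0)=x>0$, and put $\tau:=\inf\{t:V(t)\leq0\}$. For $x\leq d$, the expected occupation measure of $V$ before $\tau$ has density
\begin{equation}\label{G}
G(x,y)=W(x)\frac{Z'(d-y)}{Z'(d)}-W(x-y),\qquad y>0,
\end{equation}
and
\begin{equation}\label{creep}
\P_x(V(\tau)=0)=\frac{\sigma^2}{2}\Big(W'(x)-W(x)\frac{Z''(d)}{Z'(d)}\Big).
\end{equation}
For $\delta>0$ these are Theorems 6(ii) and 7 of \cite{KL} with $q\downarrow0$, rewritten by means of $Z'(x)=\delta\varphi\int_0^\infty\e^{-\varphi z}W'(x+z)\dd z$ for $x\geq0$. For $\delta=0$ they are classical; see Chapter 8 of \cite{Kyp}. The function $G$ is bounded and Lipschitz on $[0,d]\times[0,\infty)$ and $G(x,0)=0$, so $G(x,y)\leq C(y\wedge1)$.

The probability that a solvent period started at $c$ ends with a claim, and the mean dividend paid during that period, are
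\begin{equation}\label{pD}
p:=1-\frac{\sigma^2}{2}\Big(W'(c)-W(c)\frac{Z''(d)}{Z'(d)}\Big),\qquad
D:=\delta\int_d^\infty G(c,y)\dd y=\frac{\delta W(c)}{Z'(d)} .
\end{equation}
Note that $\delta G(c,d)=\varphi D$. By Girsanov's theorem, $V$ and $x+X$ have equivalent laws on bounded time intervals. As $X$ creeps downwards, $p<1$. Also, $p>0$ if and only if $\upsilon\neq0$. By \eqref{G} and Wald's identity, the mean solvent period and the mean time between discharges are
\begin{equation}\label{mu}
\mu_0:=W(c)\frac{Z(d)}{Z'(d)}-\int_0^cW(y)\dd y,\qquad
\mu:=\mu_0+\frac{D-\mu_0\psi'(0+)}{\wt\psi'(0+)}\in(\mu_0,\infty).
\end{equation}
We define
\begin{equation}\label{chi}
\Lambda:=p\log\rho-\varphi D,\qquad \chi:=\Lambda/\mu .
\end{equation}

Each copy regenerates at its discharges. Hence it makes $(2/\mu+o(1))t$ switches by time $t$, and is insolvent for a long-run fraction $1-\mu_0/\mu$ of the time, almost surely. Its number of switches in $(t,t+1]$ has second moment at most $C$. Moreover, for each initial state,
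\begin{equation}\label{tight}
\lim_{n\to\infty}\sup_{t\geq0}\P\Big(\sup_{t\leq s\leq t+1}|U(s)|>n\Big)=0 .
\end{equation}
Indeed, let $R$ be the length of a cycle and $U^*$ the supremum of $|U|$ over it. The renewal measure of an interval of length $u$ is at most $C(1+u)$. So the expected number of cycles that meet $[t,t+1]$ and have $U^*>n$ is at most $C\E[(1+R);U^*>n]$, which tends to zero. The path before the first discharge is almost surely bounded.

Finally, the maximal inequality of \cite{Pru} states that a real L\'evy process with Gaussian variance $v$, L\'evy measure $\nu$ and drift $b_h$ relative to truncation at $h$ leaves $(-h,h)$ by time $t$ with probability at most $Ct\,[h^{-2}(v+\int z^2\wedge h^2\,\nu(\dd z))+h^{-1}|b_h|]$. For $0<h\leq1$ it gives
\begin{equation}\label{pruitt}
\P\Big(\sup_{[0,t]}(|X|+|\wt X|)+\delta t\geq h\Big)\leq\frac{Ct}{h^2},\qquad
\P\Big(\sup_{[0,t]}(|J|+|\wt J|)+\delta t\geq h\Big)\leq\frac{Ct}{h^\beta}.
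\end{equation}

\subsection{The change of the gap over one switch}

Consider a split started at $(x,y)\in O$, with gap $g=|x-y|$. Let $V$ and $\tau$ be as above, and let $\wt\tau$ be the first time $y+\wt X$ reaches $c$. Put $T:=\tau\wedge\wt\tau$ and $g':=\Delta(T)$. The first lemma shows that a split is unlikely to destroy the gap.

\begin{lem}\label{L1}
Almost surely $\tau\neq\wt\tau$, so that the split ends at $T$, and $g'>0$. Moreover,
\begin{equation}\label{anti}
\P\big(g'\leq\varepsilon(g\wedge1)\big)\leq C\varepsilon^{1/4},\qquad0<\varepsilon<1 .
\end{equation}
For each $n$, the laws of $g'$ over all starting points with $g\leq n$ are tight on $[0,\infty)$.
\end{lem}

\begin{proof}
Let $0<h\leq1$ and $\eta>0$. Given $(B,J,\wt J)$, both $\tau$ and $V$ are known, and $\wt X(\tau)$ is Gaussian with variance $\wt\sigma^2(1-r^2)\tau>0$. Hence $\tau\neq\wt\tau$ almost surely, and
\[
\P\big(\tau>h,\ |V(\tau)-y-\wt X(\tau)|\leq\eta\big)\leq C\eta/\sqrt h .
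\]
Next write $B=r\wt B+\sqrt{1-r^2}\,B^\perp$. Condition on $(\wt B,J,\wt J)$, which fixes $\wt\tau=t$. If $t>h$, condition also on $B^\perp$ up to time $t-h$. Then $V(t)$ is a known quantity plus
\[
\sigma\sqrt{1-r^2}\,\big(B^\perp(t)-B^\perp(t-h)\big)-\delta\int_{t-h}^t\one_{\{V(s)>d\}}\dd s .
\]
The drift is adapted and bounded. By Girsanov's theorem, this variable is Gaussian with variance $\sigma^2(1-r^2)h$ under a measure with respect to which the conditional probability has a density of second moment at most $C$. The Cauchy--Schwarz inequality gives $\P(\wt\tau>h,|V(\wt\tau)-c|\leq\eta)\leq C(\eta/\sqrt h)^{1/2}$. Altogether,
\[
\P(T>h,\ g'\leq\eta)\leq C(\eta/\sqrt h)^{1/2}.
\]
Letting $\eta\downarrow0$ and then $h\downarrow0$ shows that $g'>0$. For $g>0$ and $\varepsilon\leq1/2$, take $\eta=\varepsilon(g\wedge1)$ and $h=\varepsilon(g\wedge1)^2$. On $\{T\leq h,g'\leq\eta\}$ the gap has moved by at least $(g\wedge1)/2$ before time $h$. By \eqref{pruitt} this has probability at most $C\varepsilon$, and \eqref{anti} follows.

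If $g\leq n$, then $y>-n$. So $T$ is at most the passage time $\theta_n<\infty$ of $\wt X$ above $c+n$, and $g'\leq n+\sup_{[0,\theta_n]}(|X|+|\wt X|)+\delta\theta_n$.
\end{proof}

Let $\mathcal C$ be a standard Cauchy variable and put $\Gamma:=|r+\sqrt{1-r^2}\,\mathcal C|$. The law of $r+\sqrt{1-r^2}\,\mathcal C$ is proportional to $\dd u/(u^2-2ru+1)$, which is invariant under $u\mapsto1/u$. Therefore
\begin{equation}\label{logG}
\E\log\Gamma=0\qquad\text{for every }r\in(-1,1).
\end{equation}
We use the classical fact that a planar Brownian motion hits a line at a Cauchy distributed point; see \cite{Spi}.

\begin{lem}\label{L2}
Let the split start at $(c,c-g)$ (upper signs below) or at $(g,0)$ (lower signs). Fix $0<a<(2-\beta)/3$. For small $g$ the following hold, with constants depending on $a$.
\begin{itemize}
\item[(i)] With probability at least $1-Cg^\gamma$, we have $T\leq g$ and $\sup_{[0,T]}\Delta\leq g^{1-a}$, and the split ends with a discharge in the first case and with a filing in the second.
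\item[(ii)] The variable $\zeta:=\log((g'\wedge1)/g)$ satisfies $\E\e^{\gamma|\zeta|}\leq C$ and $|\E\zeta\mp\log\rho|\leq Cg^\gamma$.
\item[(iii)] As $g\downarrow0$, $g'/g$ converges in law to $\rho^{\pm1}\Gamma$.
\end{itemize}
\end{lem}

\begin{proof}
Set $b(t):=B(g^2t)/g$ and $\wt b(t):=\wt B(g^2t)/g$. By \eqref{pruitt}, the inequality
\begin{equation}\label{smallJ}
\sup_{[0,g^{2-a}]}(|J|+|\wt J|)+\delta g^{2-a}\leq g^{1+a}
\end{equation}
fails with probability at most $Cg^{2-\beta-a(1+\beta)}$, and this exponent is positive.

In the first case, let $H_u$ be the hitting time of $u$ by $\wt\sigma\wt b$, and put $H^\pm:=H_{1\pm2g^a}$. We have $\P(H_u>t)\leq Cu/\sqrt t$. With the strong Markov property and Doob's inequality, this shows that each of the following fails with probability at most $Cg^{a/2}$:
\begin{gather*}
H^+\leq g^{-a},\qquad H^+-H^-\leq g^a,\qquad \sup_{[0,g^{-a}]}(|b|+|\wt b|)\leq g^{-3a/4},\\
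\sup_{t\leq g^a}|b(H^-+t)-b(H^-)|\leq g^{a/4}.
\end{gather*}
Suppose that these four inequalities and \eqref{smallJ} hold. Then $\wt\tau/g^2$ and $H_1$ both lie in $[H^-,H^+]$. Up to time $\wt\tau\leq g^{2-a}$, each copy moves by at most $Cg^{1-3a/4}$. For small $g$ the solvent copy therefore does not file, and (i) holds. Also,
\[
g'/g=|V(\wt\tau)-c|/g=\sigma|b(H_1)|+O(g^{a/4}).
\]
Writing $b=r\wt b+\sqrt{1-r^2}\,b^\perp$ shows that $\sigma|b(H_1)|$ has the law of $\rho\Gamma$.

In the second case, let $H_u$ be the hitting time of $-u$ by $\sigma b$, and replace $b$ by $\wt b$ in the fourth inequality. Now $\tau/g^2\in[H^-,H^+]$. The undershoot $|V(\tau)|$ is at most the jump of $J$ at $\tau$, hence at most $2g^{1+a}$. So (i) holds and $g'/g=\wt\sigma|\wt b(H_1)|+O(g^{a/4})$, where the first term has the law of $\rho^{-1}\Gamma$.

In both cases we have constructed a copy of $\Gamma$ with
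\begin{equation}\label{couple}
\P\big(g'\leq1,\ |g'/g-\rho^{\pm1}\Gamma|\leq g^\gamma\big)\geq1-Cg^\gamma,
\end{equation}
which gives (iii). The lower tail of $\zeta$ is exponential by \eqref{anti}. For the upper tail, $\P(\e^\zeta>K)$ vanishes if $K\geq1/g$. If $2\leq K<1/g$, it is at most $C/K+Cg^\gamma\leq CK^{-\gamma}$. This proves the moment bound in (ii). On the event in \eqref{couple} intersected with $\{\Gamma\geq g^{\gamma/2}\}$, we have $|\zeta-\log(\rho^{\pm1}\Gamma)|\leq Cg^{\gamma/2}$. The complement has probability at most $Cg^{\gamma/2}$, and both variables are bounded in $L^2$. The Cauchy--Schwarz inequality and \eqref{logG} complete the proof.
\end{proof}

\begin{rem}
The ratio $g'/g$ does not converge in probability. By (i), a limit would be $\mathcal F_{0+}$-measurable and hence constant, contrary to (iii). Thus the exponent $\chi$ cannot be obtained by differentiating the path in its initial value.
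\end{rem}

While both copies are insolvent the gap is constant. While both are solvent it is reduced by the dividends, as follows.

\begin{lem}\label{L3}
Let both copies be solvent, at levels $x$ and $x+g$ with $g>0$. Let $V$ be the lower one, $\tau$ its filing time and $\hat g:=\Delta(\tau)$. Then $\Delta$ is non-increasing on $[0,\tau]$, and
\begin{equation}\label{anti2}
\P\big(\hat g\leq\varepsilon(g\wedge1)\big)\leq C\varepsilon^\gamma,\qquad0<\varepsilon<1 .
\end{equation}
If $x,g\leq d$, then $|\E\log(g/\hat g)-\delta G(x,d)|\leq Cg$.
\end{lem}

\begin{proof}
The difference of the copies is continuous up to $\tau$, and by pathwise uniqueness it cannot change sign. Put $k_u:=u^{-1}\one_{(d-u,d]}$. As long as $\Delta>0$, \eqref{refr} gives
\[
\dd\log\Delta(t)=-\delta\,k_{\Delta(t)}(V(t))\dd t .
\]
Assume first that $x,g\leq d$. For $0\leq u\leq d$, let $h_u(z):=\int_0^1G(z,d-uv)\dd v$ if $0<z\leq d$, and $h_u(z):=0$ if $z\leq0$. Then $|h_u-h_{u'}|\leq C|u-u'|$, and $h_u(z)=\E_z\int_0^\tau k_u(V(t))\dd t$ for $u>0$.

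Fix $\theta\in(0,1)$, and put $u_j:=g\theta^j$ and $T_j:=\tau\wedge\inf\{t:\Delta(t)\leq u_j\}$. The gap decreases only when $V\leq d$, and $V$ has no positive jumps, so $V(T_j)\leq d$. By the strong Markov property,
\[
\E\int_{T_j}^{T_{j+1}}k_u(V(t))\dd t=\E\big[h_u(V(T_j))-h_u(V(T_{j+1}))\big].
\]
Sum this over $j<n$, with either $u=u_j$ or $u=u_{j+1}$. Summation by parts shows that both sums equal $h_0(x)-\E h_0(V(T_n))+O(g)$, uniformly in $n$ and $\theta$. On $(T_j,T_{j+1})$ we have $\theta k_{u_{j+1}}\leq k_{\Delta}\leq\theta^{-1}k_{u_j}$. Hence, with $A_n:=G(x,d)-\E h_0(V(T_n))$,
\[
\theta\delta(A_n-Cg)\leq\E\log\frac{g}{\hat g\vee u_n}\leq\theta^{-1}\delta(A_n+Cg).
\]
The right side is bounded in $n$, so $\hat g>0$ almost surely. Then $T_n=\tau$ for large $n$, and $A_n\to G(x,d)$. Letting $n\to\infty$ and $\theta\uparrow1$ proves the last assertion.

If $x>d$, the gap is constant until $V\leq d$. So $\E\log(g/\hat g)\leq C_0$ for some $C_0>0$, all $x>0$ and all $g\leq d$. By Markov's inequality, the gap falls by the factor $\e^{-2C_0}$ before $\tau$ with probability at most $1/2$. By the strong Markov property it does so $j$ times with probability at most $2^{-j}$. If $g>d$, apply this from the time at which the gap equals $d$. This proves \eqref{anti2}.
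\end{proof}

By Lemmas \ref{L1} and \ref{L3}, distinct copies remain in distinct states forever. Call a pair a \emph{meeting state} if the copies are in the same regime, the gap is positive and, when they are solvent, one of them is at $c$. Let $S_0<S_1<\cdots$ be the switching times after which the copies are in the same regime; if $\Xi(0)$ is a meeting state, we count $S_0=0$ among them. We call these the \emph{meeting times}. Each $\Xi(S_k)$ is a meeting state. Each interval $(S_k,S_{k+1}]$ contains either one split or one joint filing, hence exactly two switches in total. It follows that
\begin{equation}\label{Sk}
S_k/k\to\mu/2\qquad\text{almost surely}.
\end{equation}
Choose $w_0,w_1\geq0$ with $w_0-w_1=\log\rho-\Lambda/2$, and define
\[
g_k:=\Delta(S_k),\qquad L_k:=-\log(g_k\wedge1)+w_{I(S_k)}\geq0 .
\]
The weights make the drift of $L_k$ the same in both regimes.

\begin{proposition}\label{P}
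Start from a meeting state with gap $g$, and let $\ell:=L_1-L_0$. Then:
\begin{itemize}
\item[(a)] $\E\e^{\gamma|\ell|}\leq C$;
\item[(b)] $|\E\ell+\Lambda/2|\leq C\e^{-\gamma L_0}$;
\item[(c)] $\P(\ell\geq1)\geq1/C$ for small $g$;
\item[(d)] for $0<a<(2-\beta)/3$ and small $g$, with probability at least $1-Cg^\gamma$ we have $\sup_{[0,S_1]}\Delta\leq g^{1-a}$ and the time spent in a split before $S_1$ is at most $g$. Here the constants depend on $a$.
\end{itemize}
\end{proposition}

\begin{proof}
Apply \eqref{anti2} and \eqref{anti} with $\sqrt\varepsilon$, before and after the first switch. This gives $\P(g_1\leq\varepsilon(g\wedge1))\leq C\varepsilon^\gamma$, so the upper tail of $\ell$ is exponential. If $g$ is bounded away from zero, then $\ell\geq-L_0\geq-C$, and (a) and (b) follow. We may therefore take $g$ small.

If the copies are insolvent, the first discharge starts a split at $(c,c-g)$. All four claims follow from Lemma \ref{L2}, since $\Gamma$ charges every neighbourhood of zero and
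\[
\E\ell=-\log\rho+w_0-w_1+O(g^\gamma)=-\Lambda/2+O(g^\gamma).
\]

If they are solvent, the lower copy $V$ starts at $x\in\{c-g,c\}$. We distinguish three events.
\begin{itemize}
\item On $E_1:=\{V(\tau)<-g\}$ the copies file together and $g_1=\hat g$.
\item On $E_2:=\{V(\tau)=0\}$ a split starts at $(\hat g,0)$, with $\hat g\leq g$. By \eqref{creep}, $\P(E_2)=1-p+O(g)$.
\item For $E_3:=\{-g\leq V(\tau)<0\}$, the compensation formula gives
\[
\P(E_3)=\int_0^\infty G(x,y)\,\upsilon((y,y+g])\dd y\leq C\int_0^\infty(z\wedge1)(z\wedge g)\,\upsilon(\dd z)\leq Cg^{2-\beta}.
\]
\end{itemize}
Lemma \ref{L2}, applied on $E_2$, gives (d), and also (c) because $p<1$. For $1\leq K<1/g$ it gives $\P(g_1\wedge1>Kg)\leq CK^{-\gamma}+\P(E_3)\leq CK^{-\gamma}$. This probability vanishes for $K\geq1/g$, so (a) holds.

By (a) and \eqref{anti2}, $\zeta:=\log((g_1\wedge1)/\hat g)$ is bounded in $L^2$. It vanishes on $E_1$. We have $\E[\zeta;E_2]=-(1-p)\log\rho+O(g^\gamma)$ by Lemma \ref{L2}, and $\E[\zeta;E_3]=O(g^{1-\beta/2})$ by the Cauchy--Schwarz inequality. The copies are insolvent at $S_1$ with probability $1-O(g^\gamma)$. Finally, $\E\log(g/\hat g)=\varphi D+O(g)$ by Lemma \ref{L3}. Therefore
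\[
\E\ell=\varphi D+(1-p)\log\rho+w_1-w_0+O(g^\gamma)=-\Lambda/2+O(g^\gamma).\qedhere
\]
\end{proof}

\section{The Lyapunov Exponent and Verification of the Trichotomy}\label{s3}

Proposition \ref{P} says that $L_k$ resembles a random walk with drift $-\Lambda/2$ while it is large. We analyse it with test functions, in the manner of \cite{Lam}. Three lemmas are needed to control the pair when the gap is not small and between meeting times.

Let $K_n$ be the set of pairs with both surpluses in $[-n,n]$ and gap at least $1/n$. Let $Q\subset O$ be the closed disc with centre $z_0:=(c/2,0)$ and radius $c/8$, and let $\mathfrak m$ be the uniform law on $Q$. The gap exceeds $c/4$ on $Q$, so $Q\subset K_n$ for large $n$. We also note that
\begin{equation}\label{enter}
\text{if }1/n\leq g_k\leq n,\text{ then }\Xi\in K_{n+\lceil c\rceil}\text{ at time }S_k\text{ or at the next switch.}
\end{equation}
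Indeed, at one of these times a copy is at $c$ and the gap is $g_k$.

\begin{lem}\label{L4}
\begin{itemize}
\item[(i)] For each $n$ there is $\varepsilon_n>0$ such that $\P_\xi(\Xi(t)\in\cdot)\geq\varepsilon_n\mathfrak m$ for all $\xi\in K_n$ and $t\in[1,2]$.
\item[(ii)] For each $\varepsilon>0$, the probabilities $\P_\xi(S_0<1,\,g_0<\varepsilon)$ and $\P_\xi(\Delta(1)>1/\varepsilon)$ are bounded away from zero for $\xi\in Q$.
\end{itemize}
\end{lem}

\begin{proof}
Given $\eta>0$, we can write $(X,\wt X)=Y+Y'$, where $Y$ is a non-degenerate planar Brownian motion with constant drift, $Y'$ is independent of $Y$, and $\P(\sup_{[0,2]}|Y'|<\eta)>0$. To do so, let $Y'$ consist of the jumps above a small cut-off and the compensated jumps below it. By the support theorem for Brownian motion, $(X,\wt X)$ therefore stays uniformly close to any given continuous path from the origin with positive probability. The lower bound is uniform over compact families of paths.

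For (ii), start at $z\in Q$. If the noise closely follows $t\mapsto-2tz$, the split ends near the origin at a time near $1/2$. If it closely follows $t\mapsto(0,-Kt)$ with $K$ large, then $\Delta(1)>1/\varepsilon$.

For (i), we use four moves. Each has probability bounded below in terms of $n$, and each of the first three ends at a stopping time within a time $h\leq1/4$. We take $h$ so small that $\delta h\leq\eta_n:=1/(20n)$. A move is skipped if it is not needed.

\emph{Move 1.} Suppose that $\xi\in K_n$ is a point of $O$ within $\eta_n$ of its boundary. Require that $|X|,|\wt X|\leq3\eta_n$ on $[0,h]$, $X(h)<-2\eta_n$ and $\wt X(h)>2\eta_n$. The split then ends by time $h$, and the gap changes by at most $7\eta_n$. So we reach a pair in $K_{2n}$ with equal regimes.

\emph{Move 2.} Suppose that the pair is in $K_{2n}$ with equal regimes. If it is insolvent, require $\wt X(h)>c+2n$. A split then starts at $(c,c-g)$ with $1/(2n)\leq g\leq4n$. If it is solvent, require that $X(h)<-2n$ and that $X$ has no jump larger than $1/(8n)$ by time $h$. The lower copy then files at a level in $[-1/(8n),0]$, while the other is in $[1/(8n),4n]$. After at most two moves, the pair is thus in a compact subset of $O$ that depends only on $n$.

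\emph{Move 3.} From that compact set, let the noise closely follow the segment to $z_0$, in a time so short that the dividends are negligible. As $O$ is open and convex, the pair reaches $Q$ without a switch.

\emph{Move 4.} The remaining time lies in $[1/4,2]$. There are no switches and no dividends in the disc with centre $z_0$ and radius $c/3$. Take $\eta=c/24$ and condition on a path of $Y'$ with $\sup_{[0,2]}|Y'|<\eta$. Consider $Y$ killed on leaving the concentric disc of radius $c/4$. Its transition density is bounded below for starting points in $Q$, end points within $c/6$ of $z_0$, and times in $[1/4,2]$. This gives the required multiple of $\mathfrak m$.
\end{proof}

We record what Lemma \ref{L4}(i) implies for the chain $(\Xi(m))_{m\in\mathbb N}$. Its transition kernel dominates a multiple $\varepsilon\mathfrak m$ on $Q$, and $\mathfrak m(Q)=1$. The splitting construction in Chapter 5 of \cite{MT} gives an aperiodic, possibly terminating, renewal sequence that has a point at $m+1$ with probability $\varepsilon\P_\xi(\Xi(m)\in Q)$. By the renewal theorem, the limit
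\begin{equation}\label{kappa}
\kappa(\xi):=\lim_{m\to\infty}\P_\xi(\Xi(m)\in Q)
\end{equation}
exists. Suppose that $Q$ is almost surely visited infinitely often from every state, and that $\kappa(\xi)>0$ for some $\xi$. Then the renewal times have finite mean spacing, so the chain is aperiodic and positive Harris. By Theorem 13.3.3 of \cite{MT}, its law converges in total variation, from every state, to its unique invariant probability.

We also note, from \eqref{tight} and Fatou's lemma, that
\begin{equation}\label{liminf}
\liminf_{m\to\infty}\Delta(m)<\infty\qquad\text{almost surely}.
\end{equation}
From now on $\gamma$ is fixed as in Proposition \ref{P}(a) and (b), and we write $\E_k:=\E[\,\cdot\,|\mathcal F_{S_k}]$.

\begin{lem}\label{L5}
Suppose that $\Lambda\geq0$, and put $s:=\gamma/2$. There are $\alpha,L_*>0$ such that
\begin{equation}\label{sub}
\E_k\e^{-sL_{k+1}}\geq(1+\alpha)\e^{-sL_k}\qquad\text{on }\{L_k\geq L_*\}.
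\end{equation}
From every initial pair, almost surely, $\Xi(m)\in Q$ for infinitely many integers $m$, and $\limsup_{t\to\infty}\Delta(t)=\infty$.
\end{lem}

\begin{proof}
We have $\e^{-s\ell}\geq1-s\ell+(\e^{-s}-1+s)\one_{\{\ell\geq1\}}$. So \eqref{sub} follows from Proposition \ref{P}(b) and (c) for large $L_*$. We take $L_*>w_0\vee w_1$.

Start from a meeting state with $L_0\geq L_*$, and let $N:=\inf\{k:L_k<L_*\}$. Summing \eqref{sub} and using $\e^{-sL_k}\leq1$, we get
\begin{equation}\label{sum}
\E\sum_{k<N}\e^{-sL_k}\leq1/\alpha .
\end{equation}
In particular, $L_k\to\infty$ on $\{N=\infty\}$. On the other hand, Proposition \ref{P}(b) and \eqref{sum} give $\E L_{k\wedge N}\leq L_0+C/\alpha$ for all $k$. By Fatou's lemma, $N<\infty$ almost surely.

Clearly $g_N>\e^{-L_*}$. We show that $g_N$ is not too large. On $\{k<N\}$ and for $n\geq1$, the conditional probability of $\{g_{k+1}>n\}$ is at most $C\e^{-\gamma L_k}$ by Proposition \ref{P}(a). By the tightness in Lemma \ref{L1}, it is also at most a number $\omega(n)$ that tends to zero. Taking the geometric mean of these bounds and using \eqref{sum}, we obtain $\P(g_N>n)\leq C\sqrt{\omega(n)}/\alpha$.

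Now start from any pair with gap at most $n$. The gap does not increase outside splits, so by Lemma \ref{L1} there is $n'$ with $\P(g_0\leq n')\geq1/2$. After enlarging $n'$, the previous paragraph shows that some $g_k$ lies in $[1/n',n']$ with probability at least $1/4$. By \eqref{enter} and Lemma \ref{L4}(i), the probability of visiting $Q$ at a positive integer time is thus bounded below in terms of $n$. By \eqref{liminf} and L\'evy's zero-one law, $Q$ is visited infinitely often. The last claim follows in the same way from Lemma \ref{L4}(ii).
\end{proof}

\begin{lem}\label{L6}
For $0<\varepsilon\leq1$ and $t\geq0$,
\[
\E\int_0^t\one_{\{I(u)\neq I'(u),\ \Delta(u)\leq\varepsilon\}}\dd u\leq C\varepsilon(1+\Delta(0)+t).
\]
\end{lem}

\begin{proof}
Up to a bounded drift, $\dd(U-U')=(I'-I)(u-)\,\dd(X-\wt X)$. The L\'evy process $X-\wt X$ is integrable and has a non-zero Gaussian part. Apply It\^o's formula to $f(U-U')$ with $f(x)=\sqrt{x^2+\varepsilon^2}$. Since $|f'|\leq1$, the expectations of $f(U(t)-U'(t))$ and of the first-order terms are $O(1+\Delta(0)+t)$. The jump corrections are non-negative by convexity, and $f''\geq1/(3\varepsilon)$ on $[-\varepsilon,\varepsilon]$. The bound follows.
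\end{proof}

We can now state and prove the main result.

\begin{thm}\label{main}
Suppose that Assumption \ref{ass} holds, and let $\chi$ be given by \eqref{pD}--\eqref{chi}. Let two copies of the surplus process of Definition \ref{def} start from distinct states and be driven by the same noise.
\begin{itemize}
\item[(i)] If $\chi<0$, then almost surely
\[
\limsup_{t\to\infty}\frac1t\log\Delta(t)=\chi\qquad\text{and}\qquad\int_0^\infty\one_{\{I(t)\neq I'(t)\}}\dd t<\infty .
\]
\item[(ii)] If $\chi=0$, then $\Delta(t)\to0$ in probability, but $\limsup_{t\to\infty}\Delta(t)=\infty$ almost surely.
\item[(iii)] If $\chi>0$, then the law of $\Xi(t)$ converges in total variation to a probability $\Pi$ that does not depend on the initial states. The gap is positive $\Pi$-almost surely.
\end{itemize}
\end{thm}

\begin{proof}
(i) We have $\e^{-v\ell}\leq1-v\ell+v^2\ell^2\e^{v|\ell|}$. By Proposition \ref{P}(a) and (b), there are a small $v>0$, a number $\theta\in(0,1)$ and a level $L_*$ such that $\E_k\e^{-vL_{k+1}}\leq\theta\e^{-vL_k}$ on $\{L_k\geq L_*\}$. Start from a meeting state and let $N:=\inf\{k:L_k<L_*\}$. Then $\theta^{-(k\wedge N)}\e^{-vL_{k\wedge N}}$ is a non-negative supermartingale. Hence $\P(N<\infty)\leq\e^{-v(L_0-L_*)}$, and $g_k\to0$ on $\{N=\infty\}$. So there is $\varepsilon>0$ such that $\P(g_k\to0)\geq1/2$ from every meeting state with gap below $\varepsilon$.

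From any pair with gap at most $n$, we have $g_0\leq n'$ with probability at least $1/2$, for some $n'$ depending on $n$. If $\varepsilon\leq g_0\leq n'$, then \eqref{enter} and Lemma \ref{L4} lead to a meeting state with gap below $\varepsilon$, with probability bounded below. Thus $\P_\xi(g_k\to0)$ is bounded below over pairs $\xi$ with gap at most $n$. By \eqref{liminf} and L\'evy's zero-one law, $g_k\to0$ almost surely.

Proposition \ref{P}(b) and the strong law for martingales with $L^2$-bounded increments now give $L_k/k\to-\Lambda/2$. By \eqref{Sk}, $S_k^{-1}\log g_k\to\chi$. So the upper limit in (i) is at least $\chi$. Every positive power of $g_k$ is summable. By the conditional Borel--Cantelli lemma, the event in Proposition \ref{P}(d) therefore occurs on $[S_k,S_{k+1}]$ for all large $k$. It follows that the splits have finite total length and that the upper limit is at most $(1-a)\chi$. Let $a\downarrow0$.

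\smallskip
For the other two parts, put $N_t:=\min\{k:S_k>t\}$. This is a stopping time for $(\mathcal F_{S_k})$, with $\E N_t\leq C(1+t)$ and $N_t/t\to2/\mu$ almost surely.

\smallskip
(ii) The second assertion is in Lemma \ref{L5}. For the first, start from a meeting state $\xi$. Since $\Lambda=0$, Proposition \ref{P} gives $\E_k[L_{k+1}^2-L_k^2]\leq CL_k\e^{-\gamma L_k}+C\leq C$. Therefore
\begin{equation}\label{root}
\E L_{N_t\wedge n}\leq C(1+L_0+\sqrt t)\qquad\text{for all }n.
\end{equation}
Take $s$ and $L_*$ from Lemma \ref{L5}, and put $F_k:=L_k+A\e^{-sL_k}$. For large $A$, \eqref{sub} and Proposition \ref{P}(b) give $\E_kF_{k+1}\geq F_k+\e^{-sL_k}$ on $\{L_k\geq L_*\}$. Let $M:=L_*+A$. On $\{L_k<L_*\}$ we have $F_k<M$. Hence, in all cases,
\[
\E_k[F_{k+1}\vee M]\geq F_k\vee M+\e^{-sL_k}\one_{\{L_k\geq M\}}.
\]
Summing up to $N_t\wedge n$ and using \eqref{root}, we obtain
\[
\E\sum_{k:\,S_k\leq t}\e^{-sL_k}\one_{\{L_k\geq M\}}\leq C(1+L_0+\sqrt t).
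\]
By Lemma \ref{L4}(ii) and \eqref{anti}, there is $M'$ such that $\P_z(S_0<1,\,M\leq L_0\leq M')$ is bounded below for $z\in Q$. Consequently,
\[
\sum_{m\leq t}\P_\xi(\Xi(m)\in Q)\leq C(1+L_0+\sqrt t),
\]
and so $\kappa(\xi)=0$ in \eqref{kappa}. By Lemma \ref{L4}(i),
\[
\varepsilon_n\P_\xi(\Xi(t)\in K_n)\leq\P_\xi(\Xi(\lceil t\rceil+1)\in Q)\to0\qquad\text{for every }n.
\]
With \eqref{tight}, this gives $\Delta(t)\to0$ in probability. For a general initial pair, apply the strong Markov property at $S_0$ and bounded convergence.

\smallskip
(iii) By Proposition \ref{P}, there is $L_*$ such that $\E_k[L_{k+1}-L_k]\leq-\Lambda/4+C\one_{\{L_k<L_*\}}$. Start from a meeting state $\xi$. Summing up to $N_t\wedge n$, using $L_k\geq0$ and letting $n\to\infty$, we get
\[
C\,\E\,\#\{k:S_k\leq t,\ L_k<L_*\}\geq\tfrac14\Lambda\,\E N_t-L_0 .
\]
The right side grows linearly in $t$. The number of meeting times in $(m,m+1]$ has a bounded second moment. So the Cauchy--Schwarz inequality yields
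\[
\limsup_{m\to\infty}\P\big(S_k\in(m,m+1]\text{ and }g_k>\e^{-L_*}\text{ for some }k\big)>0 .
\]
By \eqref{tight}, this remains true for large $n$ when the condition on $g_k$ is replaced by $\Xi(S_k)\in K_n$. Lemma \ref{L4}(i) then gives $\limsup_m\P_\xi(\Xi(m+2)\in Q)>0$, that is, $\kappa(\xi)>0$.

By Lemma \ref{L5} and the discussion after \eqref{kappa}, the law of $\Xi(m)$ converges in total variation, from every initial pair, to the unique invariant law $\Pi$ of the chain. By uniqueness, $\Pi$ is invariant for the continuous-time semigroup. The total variation distance to $\Pi$ is therefore non-increasing in $t$, and the convergence holds along real times. Finally, distinct states have gap zero only during a split. Dividing the bound of Lemma \ref{L6} by $t$, and letting $t\to\infty$ and $\varepsilon\downarrow0$, shows that $\Pi$ does not charge such pairs.
\end{proof}

We now restore the grace period. As in \cite{WYZ}, exponential grace periods with rate $\lambda$ can be generated by an independent Poisson process with rate $\lambda$. The Chapter 11 bankruptcy time is then the first Poisson arrival at which the company is insolvent. Let $T_\lambda$ and $T_\lambda'$ be the bankruptcy times of the two copies under the same Poisson process.

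\begin{cor}\label{cor}
In the setting of Theorem \ref{main}, $\lim_{\lambda\downarrow0}\P(T_\lambda\neq T'_\lambda)$ exists and does not depend on the initial states. It is zero if $\chi\leq0$ and positive if $\chi>0$.
\end{cor}

\begin{proof}
Let $A_1(t)$ and $A_2(t)$ be the times in $[0,t]$ during which exactly one copy, and at least one copy, is insolvent. The bankruptcy times differ exactly when the earlier one falls in a split. Thus
\[
\P(T_\lambda\neq T'_\lambda)=\E\int_0^\infty\lambda\e^{-\lambda A_2(t)}\dd A_1(t).
\]
Since $\dd A_1\leq\dd A_2$, the integral is at most $1$, and its part beyond $K/\lambda$ is at most $\e^{-\lambda A_2(K/\lambda)}$. This part is negligible as $\lambda\downarrow0$ and then $K\to\infty$, because $\liminf A_2(t)/t\geq1-\mu_0/\mu>0$. If $\chi\leq0$, then $A_1(t)/t\to0$ in probability by Theorem \ref{main} and Lemma \ref{L6}, so the limit is zero. If $\chi>0$, the ergodic theorem for positive Harris processes gives $A_i(t)/t\to a_i$ almost surely, where $a_i$ is the corresponding $\Pi$-probability. The limit is $a_1/a_2$, and $a_1\geq\Pi(Q)>0$.
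\end{proof}

\begin{rem}
The numbers $p$, $D$ and $\varphi$ do not involve $\wt X$. So the reorganization regime affects the sign of $\chi$ only through $\wt\sigma$. Its drift, its claims and its dependence on $X$ play no role. In the dividend problem of \cite{WYZ}, too, $\wt X$ enters through a single number, namely $\wt\Phi_{q+\lambda}$, where $q$ is the discount rate and $\Phi,\wt\Phi$ are the right inverses of $\psi,\wt\psi$. The number that matters here is $\rho=\lim_{q\to\infty}\wt\Phi_q/\Phi_q$.
\end{rem}

\begin{rem}
Theorem \ref{main} does not cover regimes without a Gaussian part or perfectly correlated Brownian motions, for which the proofs of Lemmas \ref{L1} and \ref{L4} fail. It also does not concern barrier dividends. Under a barrier strategy, two solvent copies merge as soon as the lower one reaches the barrier.
\end{rem}

\section{An Illustrative Example}\label{s4}

Under Assumption \ref{ass}, Theorem \ref{main} leads to three cases.

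\begin{itemize}
\item Suppose that $X$ is a Brownian motion with drift. Then $p=0$ and $\chi=-\varphi D/\mu$, so chaos is impossible. Any $\delta>0$ gives exponential synchronization. If $\delta=0$, the model is exactly critical for all admissible $\sigma$, $c$ and $\wt X$.

\item Suppose that $X$ has claims and $\delta=0$. Then $\chi$ has the sign of $\sigma-\wt\sigma$. Any reduction of volatility during reorganization produces chaos, however rare or small the claims are.

\item Suppose that $X$ has claims and $\delta>0$. Then the surplus is chaotic if and only if
\begin{equation}\label{crit}
\wt\sigma<\wt\sigma^*:=\sigma\exp(-\varphi D/p).
\end{equation}
It is critical if $\wt\sigma=\wt\sigma^*$, and it synchronizes exponentially fast if $\wt\sigma>\wt\sigma^*$.
\end{itemize}

To evaluate \eqref{crit} for a profitable insurer, let $X$ have $\sigma^2=2$, premium rate $91$, and exponential claims with mean $1/10$ arriving at rate $810$. The safety loading is about $12\%$, and
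\[
\psi(\theta)=\frac{\theta(\theta+1)(\theta+100)}{\theta+10},\qquad
W(x)=\frac1{10}-\frac{\e^{-x}}{11}-\frac{\e^{-100x}}{110},\quad x\geq0 .
\]
Take $\delta=202/11$. Then $\varphi=1$ and
\[
Z'(x)=\delta\Big(\frac{\e^{-x}}{22}+\frac{10\,\e^{-100x}}{1111}\Big),\qquad x\geq0 .
\]
For $c=d=1/10$, formula \eqref{pD} gives $p\approx0.900$ and $D\approx0.431$. Hence $\wt\sigma^*\approx0.62\,\sigma$.

If the regulator lowers the volatility by $30\%$ during reorganization, an error in the initial capital dies out exponentially fast. If the regulator halves it, an arbitrarily small error grows to a gap with a fixed stationary law. For long grace periods, that error then changes the bankruptcy date with a probability whose limit does not depend on its size. Reducing the risk of a company in Chapter 11 can thus make its later history depend sensitively on today's balance sheet.

\begin{thebibliography}{99}\small

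\bibitem[Aryasova and Pilipenko(2012)]{AP}
O. Aryasova and A. Pilipenko. On properties of a flow generated by an SDE with discontinuous drift. \emph{Electron. J. Probab.} 17, no. 106, 2012.

\bibitem[Aryasova et~al.(2020)]{APR}
O. Aryasova, A. Pilipenko and S. Roelly. Exponential a.s. synchronization of one-dimensional diffusions with non-regular coefficients. arXiv:2003.02614, 2020.

\bibitem[Baxendale(1991)]{Bax}
P. Baxendale. Statistical equilibrium and two-point motion for a stochastic flow of diffeomorphisms. In \emph{Spatial Stochastic Processes}, 189--218. Birkh\"auser, 1991.

\bibitem[Baxendale and Stroock(1988)]{BS}
P. Baxendale and D. Stroock. Large deviations and stochastic flows of diffeomorphisms. \emph{Probab. Theory Related Fields} 80, 169--215, 1988.

\bibitem[Broadie et~al.(2007)]{BCS}
M. Broadie, M. Chernov and S. Sundaresan. Optimal debt and equity values in the presence of Chapter 7 and Chapter 11. \emph{J. Finance} 62, 1341--1377, 2007.

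\bibitem[Flandoli et~al.(2017)]{FGS}
F. Flandoli, B. Gess and M. Scheutzow. Synchronization by noise. \emph{Probab. Theory Related Fields} 168, 511--556, 2017.

\bibitem[Goverse et~al.(2025)]{GHL}
V. Goverse, A. J. Homburg and J. Lamb. Intermittent two-point dynamics at the transition to chaos for random circle endomorphisms. arXiv:2503.08244, 2025.

\bibitem[Homburg and Kalle(2022)]{HK}
A. J. Homburg and C. Kalle. Iterated function systems of affine expanding and contracting maps on the unit interval. arXiv:2207.09987, 2022.

\bibitem[Kyprianou(2014)]{Kyp}
A. Kyprianou. \emph{Fluctuations of L\'evy Processes with Applications}, 2nd ed. Springer, 2014.

\bibitem[Kyprianou and Loeffen(2010)]{KL}
A. Kyprianou and R. Loeffen. Refracted L\'evy processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 46, 24--44, 2010.

\bibitem[Lamperti(1960)]{Lam}
J. Lamperti. Criteria for the recurrence or transience of stochastic process I. \emph{J. Math. Anal. Appl.} 1, 314--330, 1960.

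\bibitem[Li et~al.(2020)]{LLTZ}
X. Li, H. Liu, Q. Tang and J. Zhu. Liquidation risk in insurance under contemporary regulatory frameworks. \emph{Insurance Math. Econom.} 93, 36--49, 2020.

\bibitem[Meyn and Tweedie(2009)]{MT}
S. Meyn and R. Tweedie. \emph{Markov Chains and Stochastic Stability}, 2nd ed. Cambridge University Press, 2009.

\bibitem[Pruitt(1981)]{Pru}
W. Pruitt. The growth of random walks and L\'evy processes. \emph{Ann. Probab.} 9, 948--956, 1981.

\bibitem[Scheutzow and Vorkastner(2017)]{SV}
M. Scheutzow and I. Vorkastner. Synchronization, Lyapunov exponents and stable manifolds for random dynamical systems. arXiv:1701.06853, 2017.

\bibitem[Spitzer(1958)]{Spi}
F. Spitzer. Some theorems concerning 2-dimensional Brownian motion. \emph{Trans. Amer. Math. Soc.} 87, 187--197, 1958.

\bibitem[Wang et~al.(2021)]{WYZ}
W. Wang, X. Yu and X. Zhou. On optimality of barrier dividend control under endogenous regime switching with application to Chapter 11 bankruptcy. arXiv:2108.01800, 2021. Published in \emph{Appl. Math. Optim.}, doi:10.1007/s00245-023-10079-1.

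\end{thebibliography}

\end{document}
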